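\documentclass[natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The long silences of saturating Poisson neurons driven by slow Gaussian stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An ON cell can be kept silent by holding its input low. A biphasic cell with a balanced filter only responds to changes, so a constant input leaves it firing at its spontaneous rate. In this paper, we ask how such a cell produces a very long inter-spike interval. We consider linear-nonlinear Poisson neurons with a sigmoidal activation curve, which has either a hard threshold below the operating point or a soft, exponential-type foot. The stimulus is Gaussian, with a flat spectrum up to a cutoff frequency $f_{\rm c}$. We let $f_{\rm c}\to0$ at fixed variance of the filtered stimulus, and find the leading term of the logarithm of the interval density, constant included, for sufficiently long intervals. If the first non-vanishing moment of the filter has order $k\ge1$, the decay rate is proportional to $f_{\rm c}^{1/(2k+1)}$, with an explicit logarithmic factor for soft thresholds. We also prove that, inside such an interval, the rescaled stimulus converges to a fixed periodic wave with a random phase. The wave is a sawtooth for biphasic cells, and a periodic Bernoulli polynomial in general.
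\end{abstract}

\section{Introduction}

Sensory neurons differ in the stimulus features that make them fire. In the retina, for example, ON and OFF cells coexist with biphasic cells \citep{segev2006}. \citet{urdapilleta2009} showed that, for slow inputs, this distinction is captured by the moments of the linear filter. The firing probability of an ON or OFF cell follows the stimulus, and that of a balanced biphasic cell follows its derivative. They also studied the inter-spike interval (ISI) distribution. For short intervals, their approximation depends only on the amplitude distribution of the firing probability. For long intervals, they replaced the integrated firing probability by its mean, and obtained a tail that decays at the mean firing rate. Neither the short-interval formula nor this decay rate distinguishes cells whose firing probabilities have the same distribution.

A long silence, however, selects atypical stimuli \citep{aguera2003}. Here we ask which stimuli are selected by each type of receptive field, and how likely the resulting silence is. For a biphasic cell, the answer is not obvious. The cell stays below threshold only while the stimulus keeps falling, and a stationary signal cannot fall forever. If the activation curve saturates, the stimulus can instead fall slowly and then jump back, since the firing probability during a jump is bounded however large the jump is. We prove that, under slow band-limited Gaussian noise, this is how very long intervals arise. The jumps become equally spaced and equally high, and we compute their spacing. For a hard threshold, the ISI density then decays at a rate proportional to the cube root of the cutoff frequency. We treat filters with any number of vanishing moments.

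The closest mathematical work concerns persistence, that is, the probability that a stationary Gaussian process stays on one side of a level. \citet{feldheim2025} proved that this probability has an exponential decay rate when the spectral density is positive at zero frequency, as it is for ON and OFF cells. \citet{feldheim2021} proved that persistence above the mean decays faster than exponentially when the density vanishes like a power, as it does for biphasic cells. \citet{feldheim2026} studied the conditioned process when the spectrum is singular at zero frequency. Persistence forbids all excursions across the level. A Poisson neuron allows them at a finite cost, and the periodic structure found here arises from their optimal arrangement. In discrete time, the theory of \citet{donsker1985} expresses rates of this kind as variational problems over stationary processes. We are not aware of an earlier solution in the present regime.

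We work in the limit of vanishing cutoff frequency, with the variance of the filtered stimulus held fixed, and with intervals long enough to contain many jumps. Such intervals are extremely rare. Our results concern the far tail, well beyond the range simulated by \citet{urdapilleta2009}.

\section{The linear-nonlinear neuron model}

The firing probability per unit time, and the moments of the filter, are
\begin{equation}
P[t|s]=g\Big[h_0+\int_0^{\tau_{\rm m}}h_1(u)\,s(t-u)\,\dd u\Big],
\qquad
H_1^j=\int_0^{\tau_{\rm m}}h_1(u)(-u)^j\,\dd u .
\end{equation}
The filter $h_1$ is integrable and non-zero. We define the \emph{order} $k$ of the cell as the smallest $j$ with $H_1^j\neq0$. Thus, ON and OFF cells have $k=0$, and balanced biphasic cells have $k=1$.

The stimulus is a centered stationary Gaussian process with standard deviation $\sigma$, whose spectrum is flat up to $f_{\rm c}$ and vanishes beyond. We choose $\sigma$ so that the filtered stimulus has a fixed standard deviation $v>0$. For small $f_{\rm c}$, this means that $\sigma$ is of order $f_{\rm c}^{-k}$. Equivalently, one may fix $\sigma$ and adjust the gain of the filter. The distribution of $P[t|s]$ is then the same for all filters and all cutoff frequencies.

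The function $g$ is continuous and non-decreasing, with limits $0$ and $R\in(0,\infty)$ at $-\infty$ and $+\infty$. We write
\begin{equation}
G(x)=g(h_0+vx)/R,\qquad \eps=f_{\rm c}/R .
\end{equation}
We assume one of the following two conditions, each of which defines an effective distance to threshold $a$.

\medskip
\noindent{\bf Hard threshold.} There is $a>0$ such that $G(x)=0$ if and only if $x\le-a$.

\medskip
\noindent{\bf Soft threshold.} There are $\kappa,\beta>0$ such that $-\log G(-x)\sim\kappa x^\beta$ as $x\to+\infty$. In this case, $a=[\log(1/\eps)/((2k+1)\kappa)]^{1/\beta}$. Logistic curves have $\beta=1$, and error functions have $\beta=2$.

\medskip
In both cases $G(0)>0$. For $k\ge1$, we define a period $\ell$ and an amplitude $A$ by
\begin{equation}\label{scales}
\ell=\left[\frac{2k+1}{4k\,\zeta(2k)\,a^2\eps}\right]^{\frac1{2k+1}},
\qquad
A=\frac{a\,\ell^k}{\sqrt{2k+1}},
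\qquad\text{so that}\qquad
\eps\ell A^2=\frac1{4k\,\zeta(2k)},
\end{equation}
where $\zeta$ is Riemann's function. For $k=0$, we set $\ell=1/(a^2\eps)$. In all cases $\ell=\eps^{-1/(2k+1)+o(1)}$, and for each fixed $\eta\in(0,1)$,
\begin{equation}\label{thr}
\ell\,G(-(1+\eta)a)\to0,\qquad \ell\,G(-(1-\eta)a)\to\infty\qquad(\eps\to0).
\end{equation}

\subsection{The filter for slow stimuli}

We measure time in units of $1/f_{\rm c}$, and set $w(t)=\pm s(t/f_{\rm c})/\sigma$, with the sign of $H_1^k$. We use the convention $\hat\phi(\xi)=\int\phi(t)e^{-2\pi i\xi t}\dd t$, and call the support of $\hat\phi$ the spectrum of $\phi$. The process $w$ has spectral density $1/2$ on $[-1,1]$.

Let $X$ be the filtered stimulus divided by $v$. In the new units, spikes occur at rate $G(X(t))/\eps$. Taylor's formula with integral remainder, together with $H_1^j=0$ for $j<k$, gives
\begin{equation}\label{K}
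X=Kw,\qquad Ky=\frac{\sqrt{2k+1}}{(2\pi)^k}\;m*y^{(k)} .
\end{equation}
Here $m$ is a signed measure on $[0,f_{\rm c}\tau_{\rm m}]$, with positive total mass $\hat m(0)$ and total variation at most $C\hat m(0)$. Throughout, $C$ denotes constants that depend neither on $\eps$ nor on the length of the ISI. It follows that $\hat m(\xi)=\hat m(0)(1+O(\eps))$ for $|\xi|\le1$. Since $X$ has unit variance, $\hat m(0)=1+O(\eps)$. Hence, on $[-1,1]$, the transfer function of $K$ is $\sqrt{2k+1}\,(i\xi)^k(1+O(\eps))$.

\subsection{Two properties of the Gaussian stimulus}

Let $y$ be a real square-integrable function with spectrum in $[-1,1]$. For $\Delta>0$, $T\ge1$ and small $\eps$,
\begin{equation}\label{shift}
\Pr\Big(\sup_{[0,T]}|X-Ky|\le\Delta\Big)\ge\exp\Big(-\int y^2\,\dd t-C_\Delta T\Big).
\end{equation}
Indeed, the squared Cameron--Martin norm of $y$ is $2\int y^2$. By the Cameron--Martin formula and symmetry, the left side is at least $e^{-\int y^2}\Pr(\sup_{[0,T]}|X|\le\Delta)$. Symmetric convex events are positively correlated under a centered Gaussian law \citep{royen2014}, so the last probability is at least $\Pr(\sup_{[0,1]}|X|\le\Delta)^{\lceil T\rceil}$. Increasing the covariance decreases the probability of such events \citep{anderson1955}. We may therefore replace $X$ by $\sqrt{2k+2}\,w$, which gives a positive probability independent of $\eps$.

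The second property is that, for every interval $I$ and $\eta\in(0,1)$,
\begin{equation}\label{chi}
\E\exp\Big[(1-\eta)\int_Iw^2\,\dd t\Big]\le\eta^{-|I|}.
\end{equation}
The covariance operator of $w$ on $L^2(I)$ has eigenvalues $\mu_j\in[0,1/2]$, with sum $|I|$. The expectation equals $\prod_j[1-2(1-\eta)\mu_j]^{-1/2}$, and Eq.~(\ref{chi}) follows from $1-(1-\eta)u\ge\eta^u$ for $u\in[0,1]$.

\section{The inter-spike interval distribution for large $\tau$}

For an infinitely long recording, the ISI density of a Poisson neuron \citep{yakovlev2005,urdapilleta2009} is an average over the stimulus. With $T=f_{\rm c}\tau$, it reads
\begin{equation}\label{isi}
f(\tau)=\frac{R\,Z}{\E\,G(X(0))},\qquad
Z=\E\Big[G(X(0))\,G(X(T))\,\exp\Big(-\frac1\eps\int_0^TG(X)\,\dd t\Big)\Big].
\end{equation}
The denominator does not depend on $\eps$. The quantity in square brackets, divided by $Z$, is the density of a new law $Q$ for the stimulus. This is the law of the stimulus given that two consecutive spikes occur at the original times $0$ and $\tau$.

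For fixed $\tau$ and $f_{\rm c}\to0$, Eq.~(\ref{isi}) tends to the quasi-static density, which is the same for all filters. To describe long intervals, we introduce, for $k\ge1$, the wave of period one
\begin{equation}
S_k(t)=\sum_{j\ne0}\frac{e^{2\pi ijt}}{(ij)^k}=-\frac{(2\pi)^k}{k!}B_k(t)\qquad(0<t<1),
\end{equation}
where $B_k$ is the Bernoulli polynomial. In particular, $S_1(t)=\pi(1-2t)$ is a sawtooth.

\begin{theorem}\label{main}
Under the assumptions of Sect.~2, let $f_{\rm c}\to0$, and let $\tau$ vary in any way such that $T/\ell\to\infty$.

\smallskip\noindent
{\rm(i)} If $k\ge1$, then $-\log[f(\tau)/R]\sim\theta\tau$, with
\begin{equation}\label{theta}
\theta=\Big(1+\frac1{2k}\Big)\frac R\ell
=\frac{2k+1}{2k}\,R\left[\frac{4k\,\zeta(2k)}{2k+1}\,\frac{a^2f_{\rm c}}R\right]^{\frac1{2k+1}} .
\end{equation}
{\rm(ii)} If $k\ge1$, draw the stimulus from $Q$, and independently draw $t_0$ uniformly from $[0,T]$. Then
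\begin{equation}
Y_\eps(t)=w(t_0+\ell t)/A
\end{equation}
converges in law, in $L^2_{\rm loc}(\mathbb R)$, to $S_k(t-U)$, where $U$ is uniform in $[0,1)$.

\smallskip\noindent
{\rm(iii)} If $k=0$ and the threshold is soft, then $-\log[f(\tau)/R]\sim\theta\tau$, with $\theta=a^2f_{\rm c}$.
\end{theorem}

In Sects.~\ref{s1}--\ref{s4} we take $k\ge1$, so that $\eps\ell\to0$, and we write
\begin{equation}
\Lambda=-\frac{\eps\ell}T\log Z .
\end{equation}
Since $T/(\eps\ell)=R\tau/\ell\to\infty$, statement (i) is equivalent to $\Lambda\to1+1/(2k)$.

\subsection{Construction of a silencing stimulus}\label{s1}

We need a band-limited pulse with positive area that is positive for as short a time as possible. We use a function of the type studied by \citet{logan1983}. Fix $\eta\in(0,1)$, let $b=\sqrt{1+\eta}/2$, and set
\begin{equation}
p_0(t)=(b^2-t^2)\,\frac{\cos^2(\pi t)}{(t^2-1/4)^2}.
\end{equation}
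This function is $O(t^{-2})$ and entire of exponential type $2\pi$, so $\hat p_0$ vanishes outside $(-1,1)$. Poisson summation gives $\int p_0=\sum_jp_0(j+1/2)=2\pi^2(b^2-1/4)>0$. Let $p$ be the multiple of $p_0(t/2b)$ with unit area. Its spectrum is a compact subset of $(-1,1)$. Moreover, $p(0)>0$, and $p(t)\le0$ for $|t|\ge(1+\eta)/2$.

Put $a_+=(1+2\eta)a$ and $\ell'=T/\lfloor T/\ell\rfloor\sim\ell$. We prescribe the filtered stimulus
\begin{equation}
x(t)=a_+\Big[\ell'\sum_jp(t-j\ell')-1\Big]=a_+\sum_{j\ne0}\hat p(j/\ell')\,e^{2\pi ijt/\ell'} .
\end{equation}
Let $y$ be the trigonometric polynomial with the same frequencies that solves $Ky=x$. By dominated convergence, its mean square satisfies
\begin{equation}\label{ms}
\overline{y^2}\sim\frac{a_+^2\ell^{2k}}{2k+1}\sum_{j\ne0}\frac{|\hat p(j/\ell')|^2}{j^{2k}}
\sim(1+2\eta)^2\,2\zeta(2k)A^2=\frac{(1+2\eta)^2}{2k\,\eps\ell}.
\end{equation}

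To obtain a square-integrable function, let $\chi$ be the indicator of $[-\ell',T+\ell']$, convolved with a fixed non-negative Schwartz function of unit area. We choose the spectrum of the latter so narrow that $y\chi$ has spectrum in $[-1,1]$. Since $0\le\chi\le1$ and the interval contains a whole number of periods,
\[
\int(y\chi)^2\le\int y^2\chi=(T+2\ell')\,\overline{y^2}.
\]
On $[-1,T]$, the function $1-\chi$ and its derivatives decay faster than any power of $\ell$, whereas $y$ and its first $k$ derivatives are bounded by a power of $\ell$. Hence, $K(y\chi)=x+o(1)$ uniformly on $[0,T]$.

Fix $\Delta>0$ with $2\Delta\le\eta a$ for all small $\eps$, and apply Eq.~(\ref{shift}) to $y\chi$. On the event in that equation, $X\le-(1+\eta)a$ throughout $[0,T]$, except on a set of length at most $(1+\eta)T/\ell'$. In addition, $X(0)$ and $X(T)$ are positive, because $x(0)=x(T)\to+\infty$. Therefore,
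\begin{equation}\label{constr}
-\log Z\le(T+2\ell')\,\overline{y^2}+C_\Delta T+\frac{(1+\eta)T}{\eps\ell'}+\frac T\eps\,G(-(1+\eta)a)-2\log G(0).
\end{equation}
We multiply by $\eps\ell/T$, use Eqs.~(\ref{thr}) and (\ref{ms}), and finally let $\eta\to0$. The result is
\begin{equation}\label{upper}
\limsup\Lambda\le1+\frac1{2k}.
\end{equation}

\subsection{The stimulus during a long interval}\label{s2}

We now show that no other stimuli do better. In Sects.~\ref{s2}--\ref{s4}, expectations refer to $Q$ and to the uniform time $t_0$. For any interval $I$ of length $T$, Jensen's inequality, the bound $G\le1$ and Eq.~(\ref{chi}) give
\begin{equation}
\E\Big[(1-\eta)\int_Iw^2\,\dd t+\frac1\eps\int_0^TG(X)\,\dd t\Big]\le T\log\frac1\eta-\log Z .
\end{equation}
We take $I=[\ell t,\ell t+T]$ and $\eta=\eps\ell$. By Eqs.~(\ref{scales}) and (\ref{upper}),
\begin{equation}\label{budget}
\frac V{4k\,\zeta(2k)}+q\le\Lambda+o(1),
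\qquad\text{where}\quad V=\sup_{t\in\mathbb R}\E\,Y_\eps(t)^2,\quad q=\ell\,\E\,G(X(t_0)).
\end{equation}
In particular, $V$ and $q$ are bounded.

\medskip
\noindent{\bf Sampling the filtered stimulus}

\smallskip
We sample $X$ slightly more often than once per cutoff period. This is about half the Nyquist rate, but it suffices to recover the low frequencies. Let $d=1/(\ell+\sqrt\ell)$ and $x_j=X(t_0+\ell jd)$. We say that $j$ is \emph{inside} if $t_0+\ell jd\in[0,T]$. Whenever $G(u)>0$, Markov's inequality gives
\begin{equation}\label{markov}
\Pr(j\text{ is inside},\ x_j>u)\le\frac q{\ell\,G(u)} .
\end{equation}
By Eq.~(\ref{thr}), we can choose $a_-\sim a$ with $\ell G(-a_-)\to\infty$, and then $M\to\infty$ with $M=o(\ell G(-a_-))$. We define the random measures
\begin{equation}
D_\eps=d\sum_{\substack{j\text{ inside}\\ x_j\notin(-a_-,M]}}\frac{x_j+a_-}a\,\delta_{jd},
\qquad
\Pi_\eps=\sum_{\substack{j\text{ inside}\\ x_j>M}}\delta_{jd}.
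\end{equation}
The positive part of $D_\eps$ is carried by the points of $\Pi_\eps$. By Eq.~(\ref{markov}), $\E\,\Pi_\eps(J)\le(q+o(1))|J|$ for each fixed bounded interval $J$.

Let $\Omega_J$ be the event that all $j$ with $jd\in J$ are inside. Its probability tends to one, since $T/\ell\to\infty$. We claim that, uniformly over smooth functions $\phi$ supported in $J$,
\begin{equation}\label{sample}
\E\Big[\big|\big\langle D_\eps-1-(2\pi)^{-k}Y_\eps^{(k)},\phi\big\rangle\big|\,;\,\Omega_J\Big]\le o(1)\,\|\phi\|_{C^{2k+2}} .
\end{equation}
By Eq.~(\ref{markov}), restoring the samples in $(-a_-,M]$ produces a mean error of at most $C\|\phi\|_\infty(1+M/a)/(\ell G(-a_-))$, which is negligible. The terms $a_-/a$ give a Riemann sum for $\langle1,\phi\rangle$. We are left with $d\sum_j(\phi\tilde X)(jd)$, where, by Eqs.~(\ref{scales}) and (\ref{K}),
\[
\tilde X(t)=X(t_0+\ell t)/a=(2\pi)^{-k}\,\tilde m*Y_\eps^{(k)}(t),
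\]
and $\tilde m$ is $m$ compressed by the factor $\ell$.

Almost surely, $Y_\eps$ and $\tilde X$ are tempered functions with spectrum in $[-\ell,\ell]$. Thus $Y_\eps=\ell\psi(\ell\,\cdot)*Y_\eps$, for a Schwartz function $\psi$ with $\hat\psi=1$ near $[-1,1]$. Differentiating this identity gives $\sup_t\E|\tilde X(t)|\le C\ell^k$. Using a smooth frequency cutoff, we write $\phi=\phi_1+\phi_2$, with spectra in $|\xi|\le\sqrt\ell/2$ and $|\xi|\ge\sqrt\ell/4$, respectively. Both $\hat\phi_2$ and $\hat\phi_2''$ are bounded by $C\|\phi\|_{C^{2k+2}}|\xi|^{-2k-2}$, so
\[
|\phi_2(t)|\le C\,\ell^{-k-1/2}\,\|\phi\|_{C^{2k+2}}/(1+t^2).
\]
The sampled sum and the integral of $\phi_2\tilde X$ are therefore both negligible. The Schwartz function $\phi_1\tilde X$ has spectrum in $(-1/d,1/d)$, so by Poisson summation its sampled sum equals its integral. Hence, $d\sum_j(\phi\tilde X)(jd)$ may be replaced by $\langle\tilde X,\phi\rangle$. Finally, $\tilde m$ has bounded variation, mass $1+O(\eps)$, and support in $[0,O(\eps)]$. Moving the derivatives onto $\phi$, we see that removing $\tilde m$ produces a mean error $O(\eps)\|\phi\|_{C^{k+1}}$. This proves Eq.~(\ref{sample}).

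\medskip
\noindent{\bf The limiting process}

\smallskip
Expanding in Fourier series, Eq.~(\ref{sample}) shows that $D_\eps-1-(2\pi)^{-k}Y_\eps^{(k)}\to0$ in probability in the Sobolev space $H^{-2k-4}_{\rm loc}$. Since $V$ and $q$ are bounded, $Y_\eps$ is tight in $H^{-1}_{\rm loc}$, and $\Pi_\eps$ is tight in the vague topology.

It suffices to prove (i) and (ii) along a subsequence of any given sequence. We may thus assume that $\Lambda$, $V$ and $q$ converge, and we keep the same names for their limits. By Skorokhod's representation, we may also assume that, almost surely and in the three topologies above,
\begin{equation}
Y_\eps\to Y,\qquad\Pi_\eps\to\Pi,\qquad D_\eps\to D=1+(2\pi)^{-k}Y^{(k)} .
\end{equation}
A shift by a bounded multiple $jd$ of the sampling step changes the law of $(Y_\eps,\Pi_\eps)$ by $O(\ell/T)$ in total variation. Since $d\to0$, the pair $(Y,\Pi)$ is stationary.

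By Fatou's lemma, $Y\in L^2_{\rm loc}$ and $\E\int_0^1Y^2\le V$. Let $\rho$ be its spectral measure, defined by $\E|\langle Y,\phi\rangle|^2=\int|\hat\phi|^2\dd\rho$. Let $z=\lim_{L\to\infty}\Pi([0,L])/L$, which exists by the ergodic theorem, and may be random. Then
\begin{equation}\label{mass}
\rho(\mathbb R)=\E\int_0^1Y^2\,\dd t\le V,\qquad \E\,z=\E\,\Pi([0,1))\le q .
\end{equation}

\subsection{Derivation of the decay rate}\label{s3}

The next lemma says that a measure with few positive atoms must fluctuate at least as much as a regular train of pulses. It is a variant of the optimality of the rectangle quadrature rule \citep{zhensykbaev1981,bojanov1981}, and is proved in the Appendix.

\begin{lemma}\label{comb}
Let $\nu$ be a finite signed measure on $\mathbb R/\mathbb Z$, with total mass one, whose positive part is carried by at most $n$ points. Then, for every $r>0$,
\begin{equation}\label{combineq}
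\sum_{j\in\mathbb Z}e^{-rj^2}|\hat\nu(j)|^2\ge\sum_{j\in\mathbb Z}e^{-rj^2n^2}.
\end{equation}
\end{lemma}

Let $\chi_L$ be a smooth function with values in $[0,1]$, supported in $(0,L)$ and equal to one on $[1,L-1]$, with each derivative bounded uniformly in $L$. For small $\eps$, the positive part of $\chi_LD_\eps$ has at most $n_L=\Pi([0,L])+1$ atoms. We apply the lemma on a circle of length $L$, and let $\eps\to0$. With $u_+=\max(u,0)$, we get
\begin{equation}\label{window}
\frac1{L^2}\sum_je^{-rj^2/L^2}\big|\langle D,\chi_Le^{-2\pi ijt/L}\rangle\big|^2
\ge\Big(\frac{\langle D,\chi_L\rangle}L\Big)_+^2\sum_je^{-rj^2n_L^2/L^2}.
\end{equation}

We now take expectations, and let $L\to\infty$. Let $\gamma$ be the Gaussian with $\hat\gamma(\xi)=e^{-r\xi^2/2}$. The left side of Eq.~(\ref{window}) is the mean square over $[0,L]$ of $\gamma*D^L$, where $D^L$ is the $L$-periodic extension of $\chi_LD$. For any test function, the root mean square of $\langle D,\phi\rangle$ is at most $C(\|\phi\|_1+\|\phi^{(k)}\|_1)$. Hence, the root mean square of $\gamma*(D^L-D)(t)$ is bounded, and decays exponentially with the distance from $t$ to the ends of $[0,L]$. The expected left side thus tends to
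\[
\E\,(\gamma*D)(0)^2=1+\int\xi^{2k}e^{-r\xi^2}\dd\rho(\xi).
\]
On the right side, $n_L/L\to z$. Also, $\langle D,\chi_L\rangle/L\to1$ in probability, because $\|\chi_L^{(k)}\|_1$ is bounded. By Fatou's lemma,
\begin{equation}\label{gauss}
\int\xi^{2k}e^{-r\xi^2}\dd\rho(\xi)\ge\E\sum_{j\ne0}e^{-rj^2z^2}\qquad\text{for every }r>0 .
\end{equation}
As in the theory of universal optimality \citep{cohn2007}, we recover a power law by superposing Gaussians. Multiplying Eq.~(\ref{gauss}) by $r^{k-1}/(k-1)!$ and integrating over $r$,
\begin{equation}\label{power}
\rho(\mathbb R\setminus\{0\})\ge2\zeta(2k)\,\E\,z^{-2k}.
\end{equation}
Combining Eqs.~(\ref{upper}), (\ref{budget}), (\ref{mass}) and (\ref{power}),
\begin{equation}\label{chain}
1+\frac1{2k}\ \ge\ \Lambda\ \ge\ \frac V{4k\,\zeta(2k)}+q\ \ge\ \E\Big[\frac{z^{-2k}}{2k}+z\Big]\ \ge\ 1+\frac1{2k}.
\end{equation}
The last step holds because $z^{-2k}/(2k)+z$ has its only minimum at $z=1$. This proves statement (i).

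\subsection{Derivation of the waveform}\label{s4}

All the inequalities in Eq.~(\ref{chain}) are equalities. Therefore, $z=1$ almost surely, $q=1$, $V=\rho(\mathbb R)=2\zeta(2k)$, and Eq.~(\ref{gauss}) is an equality for almost every $r$. By the uniqueness of the Laplace transform, $\rho$ is carried by the integers. Thus $Y$ and $D$ almost surely have period one.

Let $F$ be the smallest closed set outside which $D\le0$ as a distribution. This set is periodic, and it is not empty, since $D$ has mean one. It is contained in the support of $\Pi$, because $D_\eps\le0$ away from $\Pi_\eps$. Every half-open unit interval therefore contains at least one point of $\Pi$. But the expected number of points in such an interval is one. It follows that $\Pi=\sum_j\delta_{U+j}$ for some $U\in[0,1)$, which is uniform by stationarity.

Let $\phi\ge0$ be smooth, and supported in the interior of a compact interval of length less than one whose ends avoid $\Pi$. For small $\eps$, this interval contains either no point of $\Pi_\eps$, or a single point $u_\eps$ that tends to $U$ modulo one. In the first case, put $u_\eps=U$. For each integer $j$, the function $\phi(t)[1-\cos2\pi j(t-u_\eps)]$ is non-negative and vanishes on $\Pi_\eps$. Its integral against $D_\eps$ is therefore at most zero. We pass to the limit, and sum over a partition of unity of the circle. Since the Fourier coefficients of $D$ are $\hat D(0)=1$ and $\hat D(j)=(ij)^k\hat Y(j)$, we obtain
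\begin{equation}\label{coef}
{\rm Re}\big[(ij)^k\,\hat Y(j)\,e^{2\pi ijU}\big]\ge1\qquad(j\ne0).
\end{equation}
In particular, $|\hat Y(j)|\ge|j|^{-k}$. However, $\E\sum_j|\hat Y(j)|^2=\rho(\mathbb R)=2\zeta(2k)$. Hence, $\hat Y(0)=0$ and $|\hat Y(j)|=|j|^{-k}$ almost surely, and Eq.~(\ref{coef}) fixes the phases. We conclude that $Y(t)=S_k(t-U)$.

It remains to strengthen the mode of convergence. On any bounded interval $J$, the functions $Y_\eps$ are bounded in the Hilbert norm $(\E\int_J|\cdot|^2)^{1/2}$, and converge weakly to $Y$. Moreover, $\limsup\E\int_JY_\eps^2\le V|J|=\E\int_JY^2$. The convergence is therefore strong, which proves statement (ii).

\subsection{Application to ON and OFF cells}

Let $k=0$, and let the threshold be soft, so that $a\to\infty$. We repeat the argument of Sect.~\ref{s1} with the constant $x=-a_+$, for which $\overline{y^2}\sim a_+^2$. There are no pulses, and the last term of Eq.~(\ref{constr}) is replaced by $-2\log G(-(1+3\eta)a)=O(\log(1/\eps))$. Since $a^2T\gg a^2\ell=1/\eps$, Eq.~(\ref{thr}) yields
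\[
-\log Z\le[(1+2\eta)^2+o(1)]\,a^2T .
\]
Conversely, for small $\eps$ and all real $u$,
\[
G(u)/\eps\ge(1-\eta)^3a^2-(1-\eta)u^2 .
\]
For $u\le-(1-\eta)a$ the right side is not positive, and for larger $u$ the inequality follows from Eq.~(\ref{thr}). The spectral density of $X$ is at most $(1+O(\eps))/2$, so the proof of Eq.~(\ref{chi}) also applies to $X$. It gives $Z\le\exp[-(1-\eta)^3a^2T+C_\eta T]$. Letting $\eps\to0$ and then $\eta\to0$ proves statement (iii), and completes the proof of Theorem~\ref{main}. \qed

For $k=0$ and a hard threshold, the same construction shows that the probability of no spike in $[0,\tau]$ is at least $e^{-Cf_{\rm c}\tau}$ in the regime of the theorem. We do not determine the best constant in that case.

\subsection{Examples}

{\bf Biphasic cells with a hard threshold}

\smallskip
For $k=1$,
\begin{equation}
\theta=\Big(\frac{3\pi^2}4\,a^2R^2f_{\rm c}\Big)^{1/3},\qquad
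\ell=\Big(\frac{9R}{2\pi^2a^2f_{\rm c}}\Big)^{1/3}.
\end{equation}
Each tooth of the sawtooth lasts $\ell/f_{\rm c}\propto f_{\rm c}^{-4/3}$, which is much longer than the correlation time of the stimulus. Its slope is exactly the one that holds the cell at threshold. Biphasic ON and biphasic OFF cells select sawtooth waves of opposite sign.

\medskip
\noindent{\bf Triphasic cells with a hard threshold}

\smallskip
For $k=2$, the wave is a train of parabolic arches, $S_2(t)=-2\pi^2(t^2-t+1/6)$, and
\begin{equation}
\theta=\frac54\Big(\frac{4\pi^4}{225}\,a^2R^4f_{\rm c}\Big)^{1/5}.
\end{equation}

\noindent{\bf The logistic activation curve}

\smallskip
For $G(x)=1/(1+e^{-\kappa(x-x_0)})$, the rates of an ON cell and of a biphasic cell are
\begin{equation}
\theta_{k=0}=\frac{f_{\rm c}}{\kappa^2}\log^2\frac R{f_{\rm c}},\qquad
\theta_{k=1}=\Big(\frac{\pi^2R^2f_{\rm c}}{12\,\kappa^2}\log^2\frac R{f_{\rm c}}\Big)^{1/3}.
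\end{equation}
The two cells have the same mean firing rate and the same quasi-static ISI density. Yet the ratio of their decay rates diverges as the stimulus slows down.

\section{Conclusions}

We obtained the far tail of the ISI density, on a logarithmic scale, for sigmoidal Poisson neurons driven by slow band-limited Gaussian noise. The filter enters the decay rate only through its order $k$, once the variance of the filtered stimulus is fixed. The classification of receptive fields that \citet{urdapilleta2009} derived for the time-dependent firing probability therefore reappears in the ISI distribution. For these neurons, the decay rate vanishes with the cutoff frequency, so it cannot be approximated by the mean firing rate.

For $k\ge1$, a long silence requires two unlikely events. The stimulus must be close to a large periodic wave, and the cell must fail to fire during the brief pulses that this wave produces. They account for fractions $1/(2k+1)$ and $2k/(2k+1)$ of the decay rate, respectively. The period is set by the balance between them, and is present neither in the spectrum of the noise nor in the filter.

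Saturation is essential. If $g$ is convex, it lies above a supporting line at $h_0$, and for $k\ge1$ the variance of $\int_0^TX\,\dd t$ is bounded in $T$. At any fixed cutoff frequency, the probability of no spike in $[0,\tau]$ is then $O(e^{-g(h_0)\tau})$, so the decay rate cannot fall below the spontaneous rate.

Our proofs require the lower moments of the filter to vanish exactly, and the stimulus to have a sharp cutoff. Without a cutoff, the pulses have no minimal duration. With a bell-shaped activation curve, the cell can also be silenced by overstimulation. We expect different exponents in both situations, and leave them open.

\section{Appendix}

Here we prove Lemma~\ref{comb}. The left side of Eq.~(\ref{combineq}) is a heat kernel energy, of the kind used by \citet{lu2020} to select quadrature points. Counting zeros and comparing an extremal function with its translates are devices from the theory of optimal quadrature \citep{zhensykbaev1981}. We give a full proof because $\nu$ may have an arbitrary negative part.

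Let $\Gamma_r(t)=\sum_je^{-rj^2}e^{2\pi ijt}$ be the heat kernel of the circle. We use Sturm's theorem that the heat flow on the circle does not increase the number of sign changes of a smooth function \citep{polya1933}. It has the following consequence.

\medskip
\noindent{\bf Counting zeros.} \emph{If the positive part of a finite signed measure $\alpha\ne0$ is carried by at most $n$ points, then $\Gamma_r*\alpha$ has at most $2n$ zeros, counted with multiplicity.}

\smallskip
Indeed, $\alpha$ is a weak limit of smooth functions with at most $2n$ sign changes. Thus $\Gamma_{r'}*\alpha$ has at most $2n$ sign changes for every $r'>0$. The function $\Gamma_r*\alpha$ is analytic and not identically zero. If it has a zero of order $l$ at $t_*$, then, as $h\downarrow0$, the function $u\mapsto h^{-l/2}(\Gamma_{r-h}*\alpha)(t_*+\sqrt h\,u)$ tends to a rescaled Hermite polynomial of degree $l$. This polynomial has $l$ simple real zeros. Each zero of order $l$ thus produces at least $l$ sign changes at slightly earlier times, which proves the claim.

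\medskip
\noindent{\bf A minimizer has no negative part.} Denote the left side of Eq.~(\ref{combineq}) by $\mathcal E(\nu)$. Fix $B\ge0$, and consider the measures $\sum_{l=1}^nc_l\delta_{t_l}-\mu$ of total mass one, with $c_l\ge0$, and $\mu\ge0$ of mass at most $B$. They form a weakly compact set, on which $\mathcal E$ is continuous. Since $B$ is arbitrary, it suffices to prove the inequality for a minimizer $\nu$. We write its Jordan decomposition as
\[
\nu=\sum_{l=1}^{n'}c_l\delta_{t_l}-\mu,
\]
with $1\le n'\le n$, distinct points $t_l$, weights $c_l>0$, and $\mu(\{t_l\})=0$.

Let $u=\Gamma_r*\nu$, so that $\mathcal E(\nu+\alpha)=\mathcal E(\nu)+2\int u\,\dd\alpha+\mathcal E(\alpha)$. Displacing an atom shows that $u'(t_l)=0$. Transferring weight between atoms shows that all the $u(t_l)$ have a common value $\lambda$. Removing a small part of $\mu$, together with the same mass from one atom, shows that $u\ge\lambda$ almost everywhere with respect to $\mu$. Hence,
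\[
\lambda\ge\int u\,\dd\nu=\mathcal E(\nu)>1,
\]
where the last inequality holds because $\nu$ is not the uniform measure.

Since $\lambda>0$, the function $u-\lambda=\Gamma_r*(\nu-\lambda\,\dd t)$ has at most $2n'$ zeros. It already vanishes at least to second order at each $t_l$. These zeros are therefore exactly double, and there are no others. The mean of $u-\lambda$ is $1-\lambda<0$, so $u<\lambda$ away from the $t_l$. Consequently, $\mu=0$.

\medskip
\noindent{\bf A minimizer is a regular train.} If $n'=1$, then $\nu$ is already regular. Otherwise, order the points cyclically, and let $h$ be the smallest gap between neighbors. Let $\nu_h$ be $\nu$ translated by $-h$, and put
\[
W(t)=u(t)-u(t+h)=\Gamma_r*(\nu-\nu_h)(t).
\]
Suppose that $\nu\ne\nu_h$. The two measures have an atom at a common point, so $\nu-\nu_h$ has at most $2n'-1$ atoms. Either it or its negative has at most $n'-1$ positive atoms. Thus $W$ has at most $2n'-2$ zeros.

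On the other hand, if $t_{l+1}-t_l=h$, then $W$ has at least a double zero at $t_l$. If $t_{l+1}-t_l>h$, then $W(t_l)>0>W(t_{l+1}-h)$. Suppose that there are $n''$ gaps of the second kind, and divide $W$ by the product of $\sin^2\pi(t-t_l)$ over the gaps of the first kind. The quotient is continuous and periodic, and takes alternating signs at $2n''$ points, so it has at least $2n''$ zeros. Hence, $W$ has at least $2n''+2(n'-n'')=2n'$ zeros, counted with multiplicity. This is a contradiction.

Therefore $\nu=\nu_h$, so all gaps are equal and all weights are equal. Finally,
\[
\mathcal E(\nu)=\sum_je^{-rj^2n'^2}\ge\sum_je^{-rj^2n^2},
\]
which proves the lemma. \qed

\end{document}
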